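\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}

\title{Minimax optimal convergence rates for shallow neural networks learned by gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braun, Kohler, Langer and Walk proved that a shallow network trained by gradient descent has $L_2$ error of order at most $(\log n)^4/\sqrt n$ if the Fourier transform of the regression function decays like $\|\omega\|^{-d-1}(\log\|\omega\|)^{-2}$. We show that the minimax rate of this problem is $n^{-(d+2)/(2d+2)}(\log n)^{-2d/(d+1)}$, and that gradient descent attains it up to a constant factor for every design distribution on the unit cube. The estimate uses no penalty, $o(\sqrt n)$ logistic neurons and $o(n)$ steps. The result extends to other speeds of decay and to designs of low intrinsic dimension. For the original class it also holds with $2\lceil\sqrt n\rceil$ ReLU neurons. With a larger network and a penalty, gradient descent attains the minimax rate $n^{-(d+2)/(2d+2)}$ on the whole Barron class, without logarithmic factors.
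\end{abstract}

\section{Introduction}

\subsection{Scope of this article}
Most statistical guarantees for neural networks concern global minimizers of the empirical risk, whereas the networks used in practice come out of gradient descent. Braun, Kohler, Langer and Walk (2024), henceforth BKLW, connected the two for networks with one hidden layer. They showed that gradient descent reproduces the rate $1/\sqrt n$ of Barron (1994), up to logarithms. However, their upper and lower bounds differ by a power of $n$, and their assumption on the regression function is more restrictive than Barron's. This leaves the following question:
\begin{center}
\textit{Does gradient descent on a shallow network attain the optimal rate of convergence\\ under conditions on the Fourier transform, whatever the distribution of the design?}
\end{center}
We give a positive answer for the class of BKLW and for the class of Barron.

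\subsection{Nonparametric regression}
Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $[0,1]^d\times\R$. From the last $n$ pairs we construct an estimate $m_n$ of $m(x)=\E\{Y|X=x\}$, and we judge it by its expected $L_2$ error $\E\int|m_n-m|^2\,d\PP_X$. The function $m$ is given on all of $\R^d$, and we always assume that
\begin{equation}\label{basic}
\E\exp(c_1Y^2)\le c_2,\qquad m\text{ is continuous},\qquad \int_{\R^d}|m(x)|\,dx\le c_2 .
\end{equation}
Smoothness is expressed through $\hat m(\omega)=(2\pi)^{-d/2}\int e^{-i\omega^Tx}m(x)\,dx$. Barron's condition is
\begin{equation}\label{barron}
\int(1+\|\omega\|)^s\,|\hat m(\omega)|\,d\omega\le c_3
\end{equation}
with $s=1$. BKLW use the stronger condition
\begin{equation}\label{decay}
|\hat m(\omega)|\le\frac{c_3}{\|\omega\|^{d+s}(\log\|\omega\|)^q}\qquad(\|\omega\|\ge2)
\end{equation}
with $s=1$ and $q=2$. Both make $\hat m$ integrable. Continuity therefore only selects the version of $m$ for which Fourier inversion holds at every point. This convention is implicit in BKLW, where $\PP_X$ may also be singular.

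\subsection{Least squares neural network estimators}
Under \eqref{barron} with $s=1$, Barron (1994) obtained the rate $1/\sqrt n$, up to logarithms, for least squares estimates based on shallow sigmoidal networks. Chen and White (1999) improved the exponent slightly. Recently, Ma and Yang (2026) proved that least squares over sparse deep ReLU networks achieves $n^{-(d+2s)/(2d+2s)}$ under \eqref{barron}, and that this is the minimax rate, both up to logarithmic factors. All these estimates require the global solution of a nonconvex problem.

\subsection{Gradient descent}
Write $\tx=(x^T,1)^T$. We consider the networks
\[
f_\bw(x)=\sum_{k=1}^{2K_n}\alpha_k\,\sigma(\beta_k^Tx+\gamma_k)=\sum_{k=1}^{2K_n}\alpha_k\,\sigma(\theta_k^T\tx),
\]
where $\bw$ collects the outer weights $\alpha_k$ and the inner weights $\theta_k=(\beta_k,\gamma_k)$. The activation function is the logistic squasher $\sigma(z)=1/(1+e^{-z})$ or the ReLU $\sigma(z)=\max\{z,0\}$, for which we set $\sigma'(0)=0$.

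The first $K_n$ neurons are initialized independently of each other and of the data. The others start at $\theta_{K_n+k}=\theta_k$ and $\alpha_{K_n+k}=-\alpha_k$, so that $f_{\bw(0)}=0$. All weights are then trained with one constant step size,
\[
\bw(t+1)=\bw(t)-\lambda_n\nabla F(\bw(t))\qquad(t=0,\dots,t_n-1).
\]
Except in Section \ref{se4}, $F$ is the plain empirical $L_2$ risk $\frac1n\sum_{i=1}^n|Y_i-f_\bw(X_i)|^2$. As in BKLW, the final network is truncated at $\kappa_n=c_4\log n$:
\begin{equation}\label{est}
m_n=\max\{-\kappa_n,\min\{\kappa_n,f_{\bw(t_n)}\}\}.
\end{equation}

\subsection{Main results}
Firstly, under the assumptions of the main theorem of BKLW we replace their bound $(\log n)^4n^{-1/2}$ by
\begin{equation}\label{rate}
n^{-\frac12-\frac1{2d+2}}\,(\log n)^{-\frac{2d}{d+1}},
\end{equation}
and we prove a lower bound of exactly this order. The better rate comes at a lower cost. Ignoring logarithms, the number of neurons falls from $n^{1/2}$ to $n^{1/2-1/(2(d+1)^2)}$, and the number of steps from $n^{7/4}$ to $n^{1/2+1/(2d+2)}$. No penalty is needed.

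Secondly, we obtain \eqref{rate} for ReLU networks. BKLW posed the extension of their theorem to this activation function as an open problem.

Thirdly, we dispense with pointwise decay. Under \eqref{barron} alone, for any $s>0$, gradient descent on a penalized risk yields a shallow logistic network with error of order $n^{-(d+2s)/(2d+2s)}$. This is again optimal up to a constant.

\subsection{Discussion of related results}

\subsubsection{On rates for networks learned by gradient descent}
Optimal rates are known in the kernel regime of Jacot, Gabriel and Hongler (2018). Kuzborskij and Szepesv\'ari (2022) treat Lipschitz functions with overparametrized ReLU networks. Yang and Li (2024) allow arbitrary designs and assume that $m$ lies in the Hilbert space of the neural tangent kernel. That space has Sobolev smoothness $(d+1)/2$, which corresponds to the slower rate $n^{-(d+1)/(2d+1)}$. Nguyen and M\"ucke (2023), like Rudi and Rosasco (2017) for random features, derive fast rates from source and capacity conditions on an integral operator that depends on $\PP_X$. We impose no such conditions. Instead we fit the initial distribution to the function class: by mixing dyadic scales for the logistic squasher, and by balancing the two layers for the ReLU.

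\subsubsection{On related proof strategies}
Ridge representations derived from Fourier inversion go back to Barron (1993); for the ReLU see Klusowski and Barron (2018). Fu and Wang (2026) use a deconvolution like that of Lemma \ref{rep} to approximate Sobolev functions by random sigmoids of a single scale, with respect to Lebesgue measure. Lemma \ref{sample} is a form of the leverage score argument of Bach (2017). Linearization by means of a large symmetric initialization follows Chizat, Oyallon and Bach (2019). For the statistical use of inequality \eqref{bi}, see Paik et al.\ (2025). The combination of \v{S}id\'ak's inequality with Gaussian concentration in Section \ref{pbarron} is borrowed from discrepancy theory, cf.\ Rothvoss (2017).

\subsection{Notation}
We write $a\lesssim b$ if $a\le cb$ with a constant $c$ that depends only on $d,d^*,s,q,c_1,\dots,c_4$, and $a\asymp b$ if also $b\lesssim a$. The sample size is always larger than a constant of this kind. The Euclidean and maximum norms are $\|\cdot\|$ and $|\cdot|_\infty$. We put $\langle f,g\rangle_n=\frac1n\sum_if(X_i)g(X_i)$ and $\|f\|_n^2=\langle f,f\rangle_n$, and use the same notation for vectors in $\R^n$, such as $\mathbf Y=(Y_i)_i$. By $U(S,\Gamma)$ we denote the law of $\theta=(\beta,\gamma)$, where $\beta$ is uniform on the sphere of radius $S$ and $\gamma$ is independent of $\beta$ and uniform on $[-\Gamma,\Gamma]$. We fix a $C^\infty$ function $\chi:\R^d\to[0,1]$ that equals one on $[0,1]^d$ and vanishes outside $[-2,2]^d$.

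\subsection{Outline}
Section \ref{se2} contains the main theorem and the lower bound. Section \ref{se3} treats the ReLU and Section \ref{se4} the Barron class. The proofs are in Section \ref{se5}.

\section{A multiscale estimate learned by gradient descent}\label{se2}

Fix $s>1/2$, $q\ge0$ and $d^*\in(0,d]$. We need only an averaged form of \eqref{decay}, namely
\begin{equation}\label{tail}
\int_{\|\omega\|\ge r}|\hat m(\omega)|^2\,d\omega\le\frac{c_3}{r^{d+2s}(\log r)^{2q}}\qquad(r\ge2).
\end{equation}
The intrinsic dimension $d^*$ enters through the condition that
\begin{equation}\label{cover}
\text{for each }l\in\mathbb N_0,\ \operatorname{supp}(\PP_X)\text{ is covered by at most }c_32^{ld^*}\text{ cubes of side }2^{-l}.
\end{equation}
For $d^*=d$ and $c_3\ge1$ this is no restriction. Set
\begin{equation}\label{par}
R_n=\Big(\frac{n}{(\log n)^{2q}}\Big)^{\frac1{2d^*+2s}},\qquad
\delta_n=\frac{R_n^{d^*}}n=n^{-\frac{d^*+2s}{2d^*+2s}}(\log n)^{-\frac{qd^*}{d^*+s}},\qquad J=\lfloor\log_2R_n\rfloor,
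\end{equation}
and for $j\in\mathbb N_0$ set
\[
\mu_j=2^{-2sj}(1+j)^{-2q}(1+|j-J|)^2,\qquad\Gamma_j=\sqrt d\,2^j+\log n,
\]
\[
K_{n,j}=\big\lceil(\log n)^2\,\Gamma_j\min\{2^{j(d-1)},\mu_j/\delta_n\}\big\rceil,\qquad a_j=\sqrt{\Gamma_j\mu_j/K_{n,j}} .
\]
The first $K_n$ neurons are divided into levels $j=0,\dots,j_n$, where $j_n=\lceil\log_2n\rceil$. Level $j$ has $K_{n,j}$ neurons, so $K_n=\sum_{j\le j_n}K_{n,j}$. A neuron of level $j$ is initialized by
\[
\theta_k\sim U(2^j,\Gamma_j),\qquad\alpha_k=n^5a_j .
\]

\begin{theorem}\label{th1}
Assume \eqref{basic}, \eqref{tail} and \eqref{cover}. Let $\sigma$ be the logistic squasher, initialize the weights as above, and choose
\[
\lambda_n=n^{-10}(\log n)^{-4},\qquad t_n=\lceil(\log n)^4/\delta_n\rceil .
\]
Then $K_n\lesssim(\log n)^6\,\delta_n^{-d/(d+2s-1)}$, and the estimate \eqref{est} satisfies
\[
\E\int|m_n(x)-m(x)|^2\,\PP_X(dx)\lesssim n^{-\frac{d^*+2s}{2d^*+2s}}(\log n)^{-\frac{qd^*}{d^*+s}} .
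\]
\end{theorem}

\begin{corollary}\label{co1}
Assume \eqref{basic} and \eqref{decay} with $s=1$, $q=2$, and let $\PP_X$ be arbitrary. The estimate of Theorem \ref{th1} with $d^*=d$ has expected $L_2$ error at most a constant times \eqref{rate}, and
\[
K_n\lesssim(\log n)^8\,n^{\frac12-\frac1{2(d+1)^2}},\qquad t_n\lesssim(\log n)^6\,n^{\frac12+\frac1{2d+2}} .
\]
\end{corollary}

\begin{remark}
BKLW choose the inner weights polynomially large, and the outer weights do the fitting. Here the roles are reversed. In both cases the weights stay close to their initial values, so neither result is about representation learning. Our parameters depend on $s$, $q$ and $d^*$, but not otherwise on the distribution of $(X,Y)$.
\end{remark}

The next theorem shows that even the power of the logarithm cannot be improved.

\begin{theorem}\label{th2}
Let $s>0$, $q\ge0$, $d^*\in\{1,\dots,d\}$ and $c_3>0$. Let $X$ be uniform on $[0,1]^{d^*}\times\{0\}^{d-d^*}$, and let $Y-m(X)$ be standard normal and independent of $X$. Let $\mathcal M$ be the class of continuous functions $m$ that satisfy $\|m\|_\infty\le c_3$, $\int|m|\le c_3$, \eqref{barron} and \eqref{decay}. Then, with $\delta_n$ from \eqref{par} and the infimum over all estimates,
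\[
\inf_{m_n}\sup_{m\in\mathcal M}\E\int|m_n(x)-m(x)|^2\,\PP_X(dx)\gtrsim\delta_n .
\]
\end{theorem}

\begin{remark}
For $s=1$, $q=2$ and $d^*=d$, BKLW state the lower bound $(\log n)^{-6}n^{-1/2-1/(d+1)}$. Their construction uses functions of smoothness $d/2+1$ and thus already points to the exponent of $n$ in \eqref{rate}.
\end{remark}

\section{An estimate with ReLU activation function}\label{se3}

The ReLU is homogeneous, so rescaling the inner weights creates no new shapes. We therefore draw them at a single scale, as BKLW do. What matters now is the ratio of the sizes of the two layers.

\begin{theorem}\label{th3}
Assume \eqref{basic} and \eqref{tail} with $s=1$, $q=2$, and let $\PP_X$ be arbitrary. Let $\sigma$ be the ReLU and set
\[
R_n=\Big(\frac n{(\log n)^4}\Big)^{\frac1{2d+2}},\quad K_n=\lceil\sqrt n\rceil,\quad B_n=n^2,\quad\lambda_n=\frac1{24dK_nB_n^2},\quad t_n=\lceil24dR_n^{d+3}\rceil .
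\]
Initialize $\theta_k\sim U(B_n,\sqrt dB_n)$ and $\alpha_k=B_n/R_n$ for $k\le K_n$. Then the estimate \eqref{est} satisfies
\[
\E\int|m_n(x)-m(x)|^2\,\PP_X(dx)\lesssim n^{-\frac{d+2}{2d+2}}(\log n)^{-\frac{2d}{d+1}} .
\]
\end{theorem}

\section{An estimate for the Barron class}\label{se4}

Under \eqref{barron} the Fourier transform may concentrate near a few unknown high frequencies. To detect them we penalize a discrete, smoothed version of Barron's integral. Let $s>0$ and set
\[
B_n=\lceil n^{1/(2s)}\rceil,\qquad\cK=\{-B_n^2,\dots,B_n^2\}^d,\qquad\cZ_0=\frac{2\pi}{2B_n^2+1}\,\cK,\qquad W=\sum_{k\in\cK}(1+|k|_\infty)^s .
\]
Define $u(f)=(u_k(f))_{k\in\cK}$ by $u_k(f)=|\cK|^{-1}\sum_{z\in\cZ_0}\chi(z)f(z)e^{-ik^Tz}$, and put
\[
\tilde C(f)=\sum_{k\in\cK}(1+|k|_\infty)^s\sqrt{|u_k(f)|^2+W^{-2}\|u(f)\|^2}.
\]
With $\delta_n=n^{-(d+2s)/(2d+2s)}$ we apply gradient descent to
\begin{equation}\label{pen}
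F(\bw)=\frac1n\sum_{i=1}^n|Y_i-f_\bw(X_i)|^2+\delta_n\,\tilde C(f_\bw)^2 .
\end{equation}

\begin{theorem}\label{th4}
Assume \eqref{basic} and \eqref{barron} for some $s>0$, and let $\PP_X$ be arbitrary. Let $\sigma$ be the logistic squasher and set
\[
K_n=\lceil W^3\rceil,\qquad t_n=\lceil W^4\log n\rceil,\qquad\lambda_n=(t_n^{10}W^3\log n)^{-1}.
\]
Initialize $\theta_k\sim U(B_n,(\pi\sqrt d+1)B_n)$ and $\alpha_k=t_n^5/\sqrt{K_n}$ for $k\le K_n$. Then the estimate \eqref{est} based on \eqref{pen} satisfies
\[
\E\int|m_n(x)-m(x)|^2\,\PP_X(dx)\lesssim n^{-\frac{d+2s}{2d+2s}} .
\]
\end{theorem}

\begin{remark}
This rate is optimal by Theorem \ref{th2} with $q=0$ and $d^*=d$. Since $W\asymp n^{(d+s)/s}$, the cost is polynomial in $n$ for fixed $d$, but the network is heavily overparametrized. The selection of frequencies is due to the penalty. We do not know whether the theorem holds without a penalty, or with a ridge penalty on the weights.
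\end{remark}

\section{Proofs}\label{se5}

Each of \eqref{barron} and \eqref{tail}, together with \eqref{basic}, implies $\|m\|_\infty\lesssim\int|\hat m|\lesssim1$. For \eqref{tail} this follows from the Cauchy--Schwarz inequality on dyadic shells. From now on $\theta_k$ denotes the initial inner weights.

\subsection{Approximation with random inner weights}

\begin{lemma}\label{rep}
Let $\sigma$ be the logistic squasher, $S,r>0$, $\Gamma\ge rS$ and $\theta\sim U(S,\Gamma)$. Let $\psi\in L_2(\R^d)$ vanish for $\|\omega\|>S$. Put $g(x)=\operatorname{Re}\int\psi(\omega)e^{i\omega^Tx}d\omega$ and $E^2=S^d\int|\psi|^2$. Then there is a real function $\rho$ such that
\[
\E\rho(\theta)^2\lesssim\Gamma E^2\qquad\text{and}\qquad\big|g(x)-\E\{\rho(\theta)\sigma'(\theta^T\tx)\}\big|\lesssim e^{-(\Gamma-rS)}E\quad(\|x\|\le r).
\]
\end{lemma}

\begin{proof}
The density $\sigma'$ satisfies $\sigma'(z)\le e^{-|z|}$. Its characteristic function $\varphi(\nu)=\pi\nu/\sinh(\pi\nu)$ is at least $\varphi(1)>0$ on $[0,1]$. For $|z|\le rS$ we have
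\[
\Big|\varphi(\nu)e^{i\nu z}-\int_{-\Gamma}^\Gamma\sigma'(z+\gamma)e^{-i\nu\gamma}d\gamma\Big|\le2e^{-(\Gamma-rS)} .
\]
Let $\varsigma$ be the surface measure of the unit sphere. In polar coordinates,
\[
g(x)=\varsigma S^d\operatorname{Re}\E\int_0^1\nu^{d-1}\psi(\nu\beta)e^{i\nu\beta^Tx}d\nu .
\]
Define
\[
\rho(\theta)=2\Gamma\varsigma S^d\operatorname{Re}\int_0^1\nu^{d-1}\frac{\psi(\nu\beta)}{\varphi(\nu)}e^{-i\nu\gamma}d\nu .
\]
The second assertion follows from Fubini's theorem and $\int|\psi|\lesssim E$. Plancherel's identity in $\gamma$ and $\nu^{2d-2}\le\nu^{d-1}$ give
\[
\E\rho(\theta)^2\lesssim\Gamma S^{2d}\,\E\int_0^1\nu^{d-1}|\psi(\nu\beta)|^2d\nu\lesssim\Gamma E^2 .\qedhere
\]
\end{proof}

The next lemma passes from integral representations to finite sums. Fix $X_1,\dots,X_n$ and $\tau>0$. Let $h_1,\dots,h_K$ be independent, bounded, vector valued random functions, with components $h_{k,i}$. For a function $g$ put
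\begin{align*}
D(g)&=\inf\Big\{\Big\|g-\sum_k\E\{\zeta_k^Th_k\}\Big\|_n^2+\frac1\tau\sum_k\E\|\zeta_k\|^2\Big\},\\
\hat D(g)&=\min_{v_1,\dots,v_K}\Big\{\Big\|g-\sum_kv_k^Th_k\Big\|_n^2+\frac1\tau\sum_k\|v_k\|^2\Big\},
\end{align*}
where the infimum is over square integrable random vectors $\zeta_k$. The functional $\sqrt D$ is a nonrandom seminorm, and both $D(g)$ and $\hat D(g)$ are at most $\|g\|_n^2$.

\begin{lemma}\label{sample}
If $\tau\sum_iD(h_{k,i})\lesssim(\log n)^{-2}$ for every $k$ and every realization of $h_k$, then $\E\hat D(g)\le2D(g)+\|g\|_n^2/n$.
\end{lemma}

\begin{proof}
Identify a function $g$ with the vector $n^{-1/2}(g(X_1),\dots,g(X_n))^T$. Put $H_k=\sum_ih_{k,i}h_{k,i}^T$, $\hat M=\mathrm{Id}+\tau\sum_kH_k$ and $M=\E\hat M$. For a bounded linear map $B$ from a Hilbert space to $\R^n$,
\[
\min_\zeta\big\{\|g-B\zeta\|^2+\|\zeta\|^2/\tau\big\}=g^T(\mathrm{Id}+\tau BB^*)^{-1}g .
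\]
Hence $D(g)=g^TM^{-1}g$ and $\hat D(g)=g^T\hat M^{-1}g$.

The matrix $\tau M^{-1/2}H_kM^{-1/2}$ has trace $\tau\sum_iD(h_{k,i})\le\varepsilon$, where $\varepsilon\asymp(\log n)^{-2}$. Split $M^{-1}$ into $\lceil1/\varepsilon\rceil$ equal parts. Then $M^{-1/2}\hat MM^{-1/2}$ has mean $\mathrm{Id}$ and is a sum of independent positive semidefinite $n\times n$ matrices of norm at most $\varepsilon$. By the matrix Chernoff inequality (Tropp (2012), Theorem 1.1), the smallest eigenvalue of such a sum is below $1/2$ with probability at most $ne^{-1/(8\varepsilon)}\le1/n$. Outside this event $\hat D\le2D$.
\end{proof}

\subsection{A general bound for gradient descent}

All three estimates fit the following scheme. The criterion is $F(\bw)=\Phi(f_\bw)$ with
\[
\Phi(f)=\|\mathbf Y-f\|_n^2+\Psi(f)^2 .
\]
Here $\Psi$ is a nonrandom seminorm that depends only on the values of $f$ on a finite set $\cZ_0$. In Theorems \ref{th1} and \ref{th3}, $\Psi=0$ and $\cZ_0=\emptyset$. Let $\|\cdot\|_\cZ$ be the maximum norm on $\cZ=\cZ_0\cup\{X_1,\dots,X_n\}$. We assume that $\Phi$ is differentiable and that, for some $A\ge2$,
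\begin{equation}\label{lip}
|\Phi'(f)h-\Phi'(g)h|\le A\,\|f-g\|_\cZ\,\|h\|_\cZ .
\end{equation}
If $\Psi=0$, this holds with $A=2$.

The step size is written as $\lambda_n=1/(L\Lambda^2)$, and we put
\[
\tau=t_n/L,\qquad N=\max\{n,t_n\},\qquad g_v=f_{\bw(0)+v/\Lambda}.
\]
We compare $g_v$ with a linear model $\ell_v=v^T\phi$. The feature map $\phi$ depends only on $\bw(0)$ and satisfies $\|\phi(x)\|\le V$ on $[0,1]^d\cup\cZ_0$, where $V\ge1$ and $L\ge AV^2$. Set
\[
I(v)^2=\frac{\|v\|^2}\tau+\Psi(\ell_v)^2,\qquad Q(v)=\|\ell_v-m\|_n^2+I(v)^2,\qquad Z(y)=\sup_{v\ne0}\frac{\langle y,\ell_v\rangle_n}{\sqrt{\|\ell_v\|_n^2+I(v)^2}} .
\]
For $\cS\subseteq\{1,\dots,n\}$, let $\xi_\cS\in\R^n$ have independent standard normal entries on $\cS$ and zeros elsewhere. It is independent of everything else.

\begin{lemma}\label{gen}
Assume \eqref{basic}, $\|m\|_\infty\lesssim1$, $\delta_n\ge(\log n)^4/n$ and the following conditions.
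\begin{itemize}
\item[(C1)] With probability at least $1-1/n$, the gradient $\nabla_vg_v(x)$ exists and satisfies $\|\nabla_vg_v(x)-\phi(x)\|\le N^{-3}$ for all $\|v\|\le2N$ and $x\in\cZ\cup\{X\}$.
\item[(C2)] $\E\min_vQ(v)\lesssim\delta_n$.
\item[(C3)] For a constant $a\in(0,1]$, all fixed $X_1,\dots,X_n\in\operatorname{supp}(\PP_X)$ and all $\cS\neq\emptyset$, we have $\E Z(\xi_\cS)^2\lesssim\delta_n(|\cS|/n)^a$. The expectation is over $\xi_\cS$ and $\bw(0)$.
\item[(C4)] With probability at least $1-1/n$, $\int|\ell_v-m|^2d\PP_X\lesssim Q(v)+\delta_n$ for all $v$.
\end{itemize}
Then $\E\int|m_n-m|^2d\PP_X\lesssim\delta_n$.
\end{lemma}

\begin{proof}
\emph{Step 1: the linear iteration.} The function $G(v)=\Phi(\ell_v)$ is convex and has an $L$-Lipschitz gradient. Let $\bar v_0=0$ and $\bar v_{t+1}=\bar v_t-\nabla G(\bar v_t)/L$. Convexity and the descent inequality $\|\nabla G(\bar v_t)\|^2\le2L(G(\bar v_t)-G(\bar v_{t+1}))$ give, for every $v$,
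\[
\|\bar v_{t+1}-v\|^2\le\|\bar v_t-v\|^2+\tfrac2L\big(G(v)-G(\bar v_{t+1})\big).
\]
As $G(\bar v_t)$ is nonincreasing, summation yields
\begin{equation}\label{bi}
\|\bar v_t-v\|^2\le\|v\|^2+\tfrac{2t}L\big(G(v)-G(\bar v_t)\big).
\end{equation}
Write $\bar v=\bar v_{t_n}$, let $v^*$ minimize $Q$, and put $u=\bar v-v^*$, $\Delta^2=\|\ell_u\|_n^2+I(u)^2$ and $\epsilon_i=Y_i-m(X_i)$. Apply \eqref{bi} with $t=t_n$ and $v=v^*$, expand the squares, and use $\Psi(\ell_{\bar v})^2\ge\frac12\Psi(\ell_u)^2-\Psi(\ell_{v^*})^2$. This gives
\[
\tfrac12\Delta^2\le2\langle\mathbf Y-\ell_{v^*},\ell_u\rangle_n+2I(v^*)^2\le2\big(Z(\epsilon)+\sqrt{Q(v^*)}\big)\Delta+2Q(v^*).
\]
Therefore
\begin{equation}\label{Q}
Q(\bar v)\le2\Delta^2+2Q(v^*)\lesssim Z(\epsilon)^2+Q(v^*).
\end{equation}

\emph{Step 2: the noise.} Assumption \eqref{basic} does not bound the conditional variance of $Y$, so we group the errors by size. Let $\cS_l=\{i:l-1\le|\epsilon_i|<l\}$. Given the $X_i$ and $\bw(0)$, $Z$ is a fixed seminorm and the $\epsilon_i$ are independent and centred. Symmetrization and Jensen's inequality give $\E Z(\epsilon)^2\le2\pi\,\E Z((\xi_i\epsilon_i)_i)^2$ with independent standard normal $\xi_i$. By Minkowski's inequality and the contraction principle (Ledoux and Talagrand (1991), Theorem 4.4),
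\[
\sqrt{\E Z(\epsilon)^2}\lesssim\sum_{l\ge1}l\sqrt{\E Z(\xi_{\cS_l})^2}.
\]
Since $\bw(0)$ is independent of the data, we may apply (C3) conditionally on the data. With Jensen's inequality we obtain
\[
\sqrt{\E Z(\epsilon)^2}\lesssim\sqrt{\delta_n}\sum_{l\ge1}l\,\PP\{|\epsilon_1|\ge l-1\}^{a/2}\lesssim\sqrt{\delta_n}.
\]
Together with \eqref{Q} and (C2), this shows $\E Q(\bar v)\lesssim\delta_n$.

\emph{Step 3: the true iteration.} The vectors $v_t=\Lambda(\bw(t)-\bw(0))$ are the gradient descent iterates of $v\mapsto\Phi(g_v)$ with step size $1/L$. Suppose that the event in (C1) occurs and that $\|\mathbf Y\|_n^2\le n$. Then \eqref{bi} with $v=0$ gives $\|\bar v_t\|\le N$ for $t\le t_n$.

Let $\|v\|\le2N$. Because $g_0=0$, we have $|g_v-\ell_v|\le2N^{-2}$ on $\cZ\cup\{X\}$. Moreover $\Phi'(0)h=-2\langle\mathbf Y,h\rangle_n$, so \eqref{lip} bounds the norm of $\Phi'(\ell_v)$ by $2\sqrt n+2NAV\le3NAV$. The chain rule now gives
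\[
\|\nabla_v\Phi(g_v)-\nabla G(v)\|\le A\cdot2N^{-2}\cdot2V+3NAV\cdot N^{-3}\le\frac{7L}{VN^2}.
\]
The map $v\mapsto v-\nabla G(v)/L$ is nonexpansive. By induction, $\|v_t-\bar v_t\|\le7t/(VN^2)$ and $\|v_t\|\le2N$ for all $t\le t_n$. Hence
\[
|f_{\bw(t_n)}(X)-\ell_{\bar v}(X)|\le9/n .
\]

\emph{Step 4: conclusion.} The events used in Step 3 and in (C4) fail with probability $\lesssim1/n$. This contributes $\lesssim\kappa_n^2/n$ to $\E|m_n(X)-m(X)|^2$. If they all occur, then $|m_n(X)-m(X)|\le|\ell_{\bar v}(X)-m(X)|+9/n$, since $\kappa_n\ge\|m\|_\infty$. Neither $\bar v$ nor the event in (C4) depends on $X$. So the remaining contribution is $\lesssim\E Q(\bar v)+\delta_n\lesssim\delta_n$.
\end{proof}

The next two lemmas serve to check (C4) and (C3). For a class $\mathcal G$ of functions on $[0,1]^d$, let
\[
\mathcal R_n(\mathcal G)=\sup_{x_1,\dots,x_n}\E\sup_{g\in\mathcal G}\Big|\frac1n\sum_i\pm g(x_i)\Big|,
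\]
where the signs are independent and uniform.

\begin{lemma}\label{norm}
Let $\|m\|_\infty\lesssim1$ and $|g|\le1$ for all $g\in\mathcal G$. With probability at least $1-1/n$, all $g\in\mathcal G$ and $r\ge1$ satisfy
\[
\int|rg-m|^2d\PP_X\lesssim\|rg-m\|_n^2+r^2(\log n)^3\big(\mathcal R_n(\mathcal G)^2+1/n\big).
\]
In particular, (C4) holds if $t_n(\log n)^3\le n$ and $\delta_n\ge(\log n)^3/n$.
\end{lemma}

\begin{proof}
For the squared loss and a class $\mathcal H$ bounded by a constant, Theorem 1 of Srebro, Sridharan and Tewari (2010) shows that, with probability at least $1-1/n$,
\[
\int h^2d\PP_X\lesssim\|h\|_n^2+(\log n)^3\mathcal R_n(\mathcal H)^2+\frac{\log n}n\qquad(h\in\mathcal H).
\]
Apply this to $\mathcal H=\{g-m/r:g\in\mathcal G,r\ge1\}$, for which $\mathcal R_n(\mathcal H)\le\mathcal R_n(\mathcal G)+\|m\|_\infty/\sqrt n$, and multiply by $r^2$.

For the last assertion, condition on $\bw(0)$ and take $\mathcal G=\{\ell_v:\|v\|\le1/V\}$, so that $\mathcal R_n(\mathcal G)\le n^{-1/2}$. Every $\ell_v$ lies in $r\mathcal G$ with $r^2=\max\{1,V^2\|v\|^2\}\le1+t_nI(v)^2$.
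\end{proof}

Under \eqref{cover}, fix for each $l$ a partition of $\operatorname{supp}(\PP_X)$ into at most $c_32^{ld^*}$ sets, each contained in a cube of side $2^{-l}$. We call these sets $l$-cells.

\begin{lemma}\label{comp}
Assume \eqref{cover}, and let $\delta_n$ and $J$ be given by \eqref{par}. Suppose that for each $l\in\{0,\dots,J\}$ there is a function $\pi_l$, depending on $\bw(0)$, whose components are polynomials of degree $\lesssim1$ on each $l$-cell, such that
\[
\tau\,\E\|\phi(x)-\pi_l(x)\|^2\lesssim2^{Jd^*}2^{b(J-l)}\qquad(x\in\operatorname{supp}(\PP_X))
\]
for a constant $b>0$. Then (C3) holds.
\end{lemma}

\begin{proof}
Put $p=|\cS|/n$ and $\xi=\xi_\cS$. Let $\Pi$ be the orthogonal projection onto the space of vectors $(h(X_i)1_\cS(i))_i$, where $h$ is such a piecewise polynomial. Its rank is $\lesssim2^{ld^*}$. The vector $\xi-\Pi\xi$ vanishes outside $\cS$ and is orthogonal to the components $\pi_{l,k}$ of $\pi_l$. Splitting $\xi=\Pi\xi+(\xi-\Pi\xi)$ and applying the Cauchy--Schwarz inequality, we get
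\[
Z(\xi)^2\le\|\Pi\xi\|_n^2+\tau\sum_k\langle\xi-\Pi\xi,\phi_k-\pi_{l,k}\rangle_n^2 .
\]
Consequently,
\[
\E Z(\xi)^2\lesssim\frac{2^{ld^*}}n+\frac\tau{n^2}\sum_{i\in\cS}\E\|\phi(X_i)-\pi_l(X_i)\|^2\lesssim\delta_n\big(2^{-d^*(J-l)}+p\,2^{b(J-l)}\big).
\]
Choose a constant $\eta>0$ with $\eta(b+d^*)\le1$ and $\eta\log_2n\le J$. Since $p\ge1/n$, we may take $J-l=\lfloor\eta\log_2(1/p)\rfloor$. This gives (C3) with $a=\eta d^*$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
For $j\le j_n$ we have $\Gamma_j\lesssim2^j\log n$ and $\mu_j\lesssim2^{-2sj}(\log n)^2$. Thus
\[
K_{n,j}\lesssim1+(\log n)^5\min\{2^{jd},2^{-j(2s-1)}/\delta_n\}\lesssim(\log n)^5\delta_n^{-d/(d+2s-1)},
\]
which proves the bound on $K_n$. In particular $K_n\le n$. The definitions also give
\begin{equation}\label{mu}
\frac{\mu_j}{\mu_l}\le2^{-2s(j-l)}(1+|j-l|)^{2q+2}\quad(j,l\ge0),\qquad\mu_J\asymp2^{Jd^*}\delta_n .
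\end{equation}

We apply Lemma \ref{gen} with $\Lambda=n^5$, $L=(\log n)^4$ and $V^2=L/2$. Then $\tau\asymp1/\delta_n$ and $t_n(\log n)^3\le n$. So $N=n$, and (C4) follows from Lemma \ref{norm}. Let $\phi(x)$ vanish in the coordinates of the outer weights. In the coordinates of the inner weights of a neuron $k$ of level $j$, let it equal $\pm a_j\sigma'(\theta_k^T\tx)\tx$, with the sign of the initial outer weight. Since $s>1/2$,
\[
\|\phi(x)\|^2\lesssim\sum_{j\le j_n}K_{n,j}a_j^2=\sum_{j\le j_n}\Gamma_j\mu_j\lesssim(\log n)^3,
\]
and hence $\|\phi(x)\|\le V$.

\emph{Condition (C1).} Let $z=(\theta_k+v_{\theta_k}/\Lambda)^T\tx$. The derivatives of $g_v(x)$ with respect to $v_{\alpha_k}$ and $v_{\theta_k}$ are $\sigma(z)/\Lambda$ and $(\pm a_j+v_{\alpha_k}/\Lambda^2)\sigma'(z)\tx$. Therefore
\begin{equation}\label{lin}
\|\nabla_vg_v(x)-\phi(x)\|\lesssim\frac{\sqrt{K_n}+(1+\max_ja_j)\|v\|}\Lambda .
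\end{equation}
For $\|v\|\le2n$ this is $\lesssim n^{-4}(\log n)^2$, as required.

\emph{Condition (C2).} We use Lemma \ref{sample} with $h_k(x)=a_j\sigma'(\theta_k^T\tx)$, $k\le K_n$. These functions are components of $\phi$, so $\min_vQ(v)\le\hat D(m)$.

Let $\Omega_0=\{\|\omega\|\le1\}$ and $\Omega_l=\{2^{l-1}<\|\omega\|\le2^l\}$ for $l\ge1$. For a continuous and integrable real function $g$ put
\[
E_l^2=2^{ld}\int_{\Omega_l}|\hat g|^2,\qquad\|g\|_*^2=\sum_{l\ge0}E_l^2/\mu_l .
\]
We claim that
\begin{equation}\label{star}
D(g)\lesssim\delta_n\|g\|_*^2 .
\end{equation}
Suppose $\|g\|_*<\infty$. Then $\hat g$ is integrable, because $\int_{\Omega_l}|\hat g|\lesssim E_l$. For $j\le j_n$, Lemma \ref{rep} with $\psi=(2\pi)^{-d/2}\hat g1_{\Omega_j}$, $S=2^j$, $r=\sqrt d$ and $\Gamma=\Gamma_j$ provides a function $\rho_j$. For $k$ in level $j$ take $\zeta_k=\rho_j(\theta_k)/(K_{n,j}a_j)$. Then
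\[
\sum_k\E\zeta_k^2=\sum_{j\le j_n}\frac{\E\rho_j^2}{\Gamma_j\mu_j}\lesssim\|g\|_*^2 .
\]
On $[0,1]^d$, Fourier inversion and the Cauchy--Schwarz inequality give
\[
\Big|g-\sum_k\E\{\zeta_kh_k\}\Big|\lesssim\frac1n\sum_{j\le j_n}E_j+\sum_{j>j_n}E_j\lesssim(n^{-1}+n^{-s})(\log n)\|g\|_*\lesssim\frac{\|g\|_*}{\sqrt n}.
\]
This proves \eqref{star}.

By \eqref{tail} and $|\hat m|\le c_2$ we have $\|m\|_*^2\lesssim\sum_l(1+|l-J|)^{-2}\lesssim1$. Hence $D(m)\lesssim\delta_n$.

To verify the assumption of Lemma \ref{sample}, we apply \eqref{star} to the features themselves. Let $\|\beta\|=2^j$ and $g(x)=\chi(x)\sigma'(\theta^T\tx)$. Each derivative of $\sigma'$ is bounded in absolute value by a multiple of $\sigma'$, and $\int_{[-2,2]^d}\sigma'(\theta^T\tx)^2dx\lesssim2^{-j}$. So the partial derivatives of $g$ of a fixed order $i$ have squared $L_2$ norm $\lesssim2^{j(2i-1)}$. Fix an integer $i_0>d/2+s$. Plancherel's identity with $i=0$ and $i=i_0$ yields
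\[
E_l^2\lesssim2^{ld-j}\min\{1,2^{-2i_0(l-j)}\}.
\]
By \eqref{mu}, it follows that $\|g\|_*^2\lesssim2^{j(d-1)}/\mu_j$. Using \eqref{star} and $D(g)\le1$, we obtain
\[
\tau D(h_k)\lesssim a_j^2\min\Big\{\frac{2^{j(d-1)}}{\mu_j},\frac1{\delta_n}\Big\}=\frac{\Gamma_j\min\{2^{j(d-1)},\mu_j/\delta_n\}}{K_{n,j}}\le\frac1{(\log n)^2}.
\]
Lemma \ref{sample}, applied conditionally on $X_1,\dots,X_n$, now gives (C2).

\emph{Condition (C3).} Choose a point $x_0$ in each $l$-cell. To define $\pi_l$ on the cell, replace the factor $\sigma'(\theta_k^T\tx)$ in $\phi$ by its Taylor polynomial of degree $i_0-1$ at $x_0$ if $j\le l$, and by zero if $j>l$. Integration over $\gamma_k$ shows that $\E\sigma^{(i)}(\theta_k^T\tx)^2\lesssim1/\Gamma_j$ for each fixed $i\ge1$ and all $x$. The integral form of the Taylor remainder and \eqref{mu} then give
\[
\E\|\phi(x)-\pi_l(x)\|^2\lesssim\sum_{j\le j_n}\mu_j\min\{1,2^{2i_0(j-l)}\}\lesssim\mu_l\lesssim\delta_n2^{Jd^*}2^{(2s+1)(J-l)} .
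\]
Lemma \ref{comp} yields (C3), and Lemma \ref{gen} completes the proof. \hfill$\Box$

\subsection{Proof of Corollary \ref{co1}}
Integrating the square of \eqref{decay} in polar coordinates gives \eqref{tail} with another constant. For $s=1$, $q=2$ and $d^*=d$, the number $\delta_n$ equals \eqref{rate}. The bounds on $K_n$ and $t_n$ follow by substitution, using $d(d+2)=(d+1)^2-1$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}
Choose a real Schwartz function $\eta$ on $\R$ with $\eta\ge1$ on $[0,1]$ and $\operatorname{supp}\hat\eta\subseteq[-1,1]$. A multiple of the Fourier transform of an even, nonnegative, smooth bump on $[-1,1]$ will do. Let $M=\lceil R_n\rceil$, and let $x'$ consist of the first $d^*$ coordinates of $x$. For a small constant $c>0$ and signs $\zeta_k\in\{-1,1\}$ put
\[
m_\zeta(x)=\frac c{\sqrt n}\prod_{i\le d^*}\eta(x^{(i)})\prod_{i>d^*}\eta(Mx^{(i)})\sum_{k\in\{1,\dots,M\}^{d^*}}\zeta_k\cos(2\pi k^Tx').
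\]
The Fourier transforms of the summands have disjoint supports, contained in a ball of radius $\lesssim M$. Hence
\[
|\hat m_\zeta|\lesssim c\,n^{-1/2}M^{-(d-d^*)}\lesssim c\,M^{-d-s}(\log n)^{-q}.
\]
Also $\|m_\zeta\|_\infty+\int|m_\zeta|\lesssim c\,n^{-1/2}M^{d^*}\lesssim c$. Thus $m_\zeta\in\mathcal M$ if $c$ is small.

The cosines are orthogonal on $[0,1]^{d^*}$, so
\[
\int|m_\zeta-m_{\zeta'}|^2d\PP_X\asymp\frac{c^2}n\,H(\zeta,\zeta'),
\]
where $H$ is the Hamming distance. If $H(\zeta,\zeta')=1$ and $c$ is small, the Kullback--Leibler divergence between the corresponding laws of the sample is at most one. Assouad's lemma (Tsybakov (2009), Theorem 2.12) then gives $\max_\zeta\E_\zeta H(\hat\zeta,\zeta)\gtrsim M^{d^*}$ for every estimate $\hat\zeta$. Given $m_n$, let $m_{\hat\zeta}$ be closest to $m_n$ in $L_2(\PP_X)$. Its distance from $m_\zeta$ is at most twice that of $m_n$. So the maximal risk of $m_n$ is $\gtrsim M^{d^*}/n\ge\delta_n$. \hfill$\Box$

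\subsection{Proof of Theorem \ref{th3}}
Use \eqref{par} with $s=1$, $q=2$, $d^*=d$, and write $R=R_n$, $K=K_n$. We apply Lemma \ref{gen} with $\Lambda=B_n\sqrt K$, $L=24d$ and $V^2=12d$. Then $\tau\asymp R^{d+3}$ and $t_n\lesssim R^{2d+2}=n/(\log n)^4$. So $N=n$, and (C4) holds by Lemma \ref{norm}.

Put $z_k(x)=\theta_k^T\tx/B_n$. In the coordinates of $\alpha_k$ and of $\theta_k$, let $\phi(x)$ equal
\[
K^{-1/2}z_k(x)1_{\{z_k(x)>0\}}\qquad\text{and}\qquad\pm K^{-1/2}R^{-1}1_{\{z_k(x)>0\}}\tx,
\]
respectively. Then $\|\phi(x)\|^2\le2(4d+d+1)\le V^2$.

\emph{Condition (C1).} With probability at least $1-(n+1)Kn^{-3}\ge1-1/n$ we have $|z_k(x)|>n^{-3}$ for all $k$ and all $x\in\cZ\cup\{X\}$. A displacement with $\|v\|\le2n$ changes $\theta_k^T\tx$ by at most $2n\sqrt{d+1}/\Lambda<B_nn^{-3}$, so no sign changes. Hence $\|\nabla_vg_v(x)-\phi(x)\|\lesssim\|v\|/\Lambda^2\lesssim n^{-7/2}$.

\emph{Condition (C2).} We use Lemma \ref{sample} with $h_k=K^{-1/2}(\sigma(z_k),R^{-1}1_{\{z_k>0\}})$. For continuous and integrable $g$ with $\int(1+\|\omega\|)|\hat g|<\infty$, we claim that
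\begin{equation}\label{relu}
\tau D(g)\lesssim[g]:=\int(1+\|\omega\|)^{d+1}\min\{1+\|\omega\|,R\}^2\,|\hat g(\omega)|^2d\omega .
\end{equation}
Let $r=\sqrt d$ and $\theta=(\beta,\gamma)\sim U(1,r)$. For $|z|\le r$, Taylor's formula at $-r$ gives
\begin{align*}
e^{i\nu z}&=e^{-i\nu r}+i\nu\int_{-r}^re^{-i\nu\gamma}1_{\{z+\gamma>0\}}d\gamma\\
&=e^{-i\nu r}\big(1+i\nu(z+r)\big)-\nu^2\int_{-r}^re^{-i\nu\gamma}\sigma(z+\gamma)\,d\gamma .
\end{align*}
Write the inversion formula for $g$ in polar coordinates $\omega=\nu\beta$. Insert the first identity for $\nu>R$ and the second for $\nu\le R$. On $[0,1]^d$ this yields
\[
g(x)=b^T\tx+\E\big\{\rho_1(\theta)1_{\{\theta^T\tx>0\}}+\rho_2(\theta)\sigma(\theta^T\tx)\big\},
\]
where $\rho_1$ and $\rho_2$ are constant multiples of the real parts of
\[
\int_R^\infty i\nu^d\hat g(\nu\beta)e^{-i\nu\gamma}d\nu\qquad\text{and}\qquad\int_0^R\nu^{d+1}\hat g(\nu\beta)e^{-i\nu\gamma}d\nu,
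\]
and $\|b\|\lesssim\int\min\{1+\|\omega\|,R\}|\hat g|$. Plancherel's identity in $\gamma$ gives $R^2\E\rho_1^2+\E\rho_2^2\lesssim[g]$, and the Cauchy--Schwarz inequality gives $\|b\|^2\lesssim[g]$. By symmetry, $\E\{\theta\,\sigma(\theta^T\tx)\}=\frac12\E\{\theta\theta^T\}\tx$. We may therefore absorb $b^T\tx$ by adding $2b^T(\E\theta\theta^T)^{-1}\theta$ to $\rho_2$. The choice $\zeta_k=K^{-1/2}(\rho_2,R\rho_1)(\theta_k/B_n)$ proves \eqref{relu}.

On dyadic shells, \eqref{tail} gives $\int(1+\|\omega\|)|\hat m|\lesssim\sum_l(1+l)^{-2}<\infty$ and
\[
[m]\lesssim\sum_{l\ge0}2^{-l}\min\{2^l,R\}^2(1+l)^{-4}\lesssim R(\log n)^{-4}.
\]
Hence $D(m)\lesssim R^{-d-2}(\log n)^{-4}=\delta_n$.

Next, $g=\chi R^{-1}\log(1+e^{Rz_k})$ differs from $\sigma(z_k)$ by at most $1/R$ on $[0,1]^d$. It is bounded, and its derivatives of order $i\ge1$ are $\lesssim R^{i-1}$. So $\int(1+\|\omega\|)^{2i}|\hat g|^2\lesssim R^{2i-2}$ for each fixed integer $i\ge1$. The Cauchy--Schwarz inequality extends this to the half-integers in between. Taking $2i=d+3$ gives $[g]\lesssim R^{d+1}$. Therefore
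\[
\tau\big(D(h_{k,1})+D(h_{k,2})\big)\lesssim\frac{[g]+\tau R^{-2}}K\lesssim\frac{R^{d+1}}K\le\frac1{(\log n)^2},
\]
and Lemma \ref{sample} yields (C2).

\emph{Condition (C3).} Choose a point $x_0$ in each $l$-cell, and define $\pi_l$ by replacing $1_{\{z_k(x)>0\}}$ in $\phi$ by $1_{\{z_k(x_0)>0\}}$. The two indicators differ with probability $\lesssim2^{-l}$, and in that case $|z_k(x)|\lesssim2^{-l}$. Thus, for $l\le J$,
\[
\tau\,\E\|\phi(x)-\pi_l(x)\|^2\lesssim R^{d+3}(2^{-3l}+R^{-2}2^{-l})\lesssim2^{Jd}2^{3(J-l)} .
\]
Lemmas \ref{comp} and \ref{gen} complete the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{th4}}\label{pbarron}
Write $B=B_n$ and $K=K_n$, and note that $W\asymp B^{2d+2s}\ge nB^{d+1}$. Put
\[
C(f)=\sum_{k\in\cK}(1+|k|_\infty)^s|u_k(f)| .
\]
Then $C\le\tilde C\le2C$ and $C(f)\le W\|u(f)\|$. By Parseval's identity, $\|u(f)\|^2\le|\cK|^{-1}\sum_{z\in\cZ_0}f(z)^2$.

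As a function of $u$, each square root in $\tilde C$ is a Euclidean norm between $\|u\|/W$ and $\sqrt2\|u\|$. For $u\ne0$ its gradient has norm at most $\sqrt2$, and its Hessian has norm at most $2W/\|u\|$. Hence the Hessian of $\tilde C^2$ is bounded by $4W^2+4\sqrt2W^3\le10W^3$ away from zero, and its gradient is continuous at zero. So \eqref{lip} holds for $\Psi=\sqrt{\delta_n}\,\tilde C$ with $A=12W^3$.

We apply Lemma \ref{gen} with $\Lambda=t_n^5$, $L=W^3\log n$ and $V^2=2d$. Then $W\le\tau\le2W$ and $N=t_n$. Define $\phi$ as in the proof of Theorem \ref{th1}, with $K^{-1/2}$ in place of $a_j$. On $[-\pi,\pi]^d$ we have $\|\phi\|^2\le(1+d\pi^2)/8\le V^2$, and \eqref{lin} gives (C1).

\emph{Reduction to trigonometric polynomials.} Let $f$ be smooth, and let $b_k(f)$, $k\in\mathbb Z^d$, be the Fourier coefficients of $\chi f$ on $[-\pi,\pi]^d$. Then $u_k(f)$ is the sum of the $b_{k'}(f)$ over $k'\equiv k$ modulo $2B^2+1$, and all these $k'$ satisfy $|k'|_\infty\ge|k|_\infty$. For the real polynomial $f^\circ(x)=\sum_{k\in\cK}u_k(f)e^{ik^Tx}$ it follows that
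\begin{equation}\label{alias}
C(f)\le\sum_{k\in\mathbb Z^d}(1+|k|_\infty)^s|b_k(f)|,\qquad\sup_{[0,1]^d}|f-f^\circ|\le2\sum_{k\notin\cK}|b_k(f)| .
\end{equation}
The derivatives of $\chi\ell_v$ of a fixed order $i>d$ are $\lesssim B^i\|v\|$. So $|b_k(\ell_v)|\lesssim(B/|k|_\infty)^i\|v\|$, and the last sum in \eqref{alias} is $\lesssim B^{2d-i}\|v\|$. For $i$ large enough we get
\begin{equation}\label{trig}
\sup_{[0,1]^d}|\ell_v-\ell_v^\circ|\le\frac{\|v\|}{nW}\le\frac{I(v)}n .
\end{equation}

\emph{Condition (C2).} Let $g(x)=(2\pi)^{-d/2}\int_{\|\omega\|\le B}\hat m(\omega)e^{i\omega^Tx}d\omega$. By \eqref{barron}, $\|m-g\|_\infty\lesssim B^{-s}\le n^{-1/2}$. Moreover,
\[
|b_k(g)|\lesssim\int|\hat m(\omega)|\,|\hat\chi(k-\omega)|\,d\omega\qquad\text{and}\qquad\sum_k(1+|k|_\infty)^s|\hat\chi(k-\omega)|\lesssim(1+\|\omega\|)^s .
\]
So $C(g)\lesssim1$ by \eqref{alias}.

We have $\int|\hat m|^2\le\|\hat m\|_\infty\int|\hat m|\lesssim1$. Lemma \ref{rep} with $S=B$ and $r=\pi\sqrt d$ therefore represents $g$ by a function $\rho$ with $\E\rho^2\lesssim B^{d+1}\lesssim W/n$. Let $v$ have the entry $\rho(\theta_k)/\sqrt K$ in the coordinate of $\gamma_k$ for $k\le K$, and zeros elsewhere. Then $\E\|v\|^2/\tau\lesssim1/n$. Since $\ell_v(x)$ is an average of $K$ independent terms,
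\[
\E|\ell_v(x)-g(x)|^2\lesssim\frac W{nK}+e^{-2B}B^d\lesssim\frac1{nW^2}\qquad(x\in[-\pi,\pi]^d).
\]
It follows that $\E C(\ell_v-g)^2\le W^2\,\E\|u(\ell_v-g)\|^2\lesssim1/n$. Altogether $\E Q(v)\lesssim\delta_n$.

\emph{Condition (C3).} Put $p=|\cS|/n$, $\xi=\xi_\cS$ and $M=|\cS|^{1/(2d+2s)}\ge1$. Let $\mathcal C$ be the closed convex set of all $y\in\R^n$ that vanish outside $\cS$ and satisfy
\[
\max\big\{|\langle y,\cos(k^T\cdot)\rangle_n|,\,|\langle y,\sin(k^T\cdot)\rangle_n|\big\}\le\sqrt{\frac pn}\,\Big(\frac{1+|k|_\infty}M\Big)^s\qquad(k\in\cK).
\]
At $y=\xi$, each of these linear forms is centred normal with variance at most $p/n$. By \v{S}id\'ak (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. For a standard normal $\xi_0$, the function $h(t)=-\log\PP\{|\xi_0|\le t^s\}$ is decreasing. It has a logarithmic singularity at zero and decays faster than any power. Hence
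\[
-\log\PP\{\xi\in\mathcal C\}\le2\sum_{k\in\mathbb Z^d}h\Big(\frac{1+|k|_\infty}M\Big)\le2\int_{\R^d}h\Big(\frac{|x|_\infty}M\Big)dx\lesssim M^d .
\]
Let $y$ be the point of $\mathcal C$ nearest to $\xi$. The distance $\Delta=\|\xi-y\|$ is a $1$-Lipschitz function of $\xi$. The Gaussian concentration and Poincar\'e inequalities give $\PP\{\Delta=0\}\le e^{-(\E\Delta)^2/2}$ and $\operatorname{Var}\Delta\le1$. Thus $\E\Delta^2\lesssim M^d$.

Since $0\in\mathcal C$, we have $\|y\|\le\|\xi\|$. The definition of $\mathcal C$ and \eqref{trig} now give
\begin{align*}
\langle\xi,\ell_v\rangle_n&=\langle\xi-y,\ell_v\rangle_n+\langle y,\ell_v^\circ\rangle_n+\langle y,\ell_v-\ell_v^\circ\rangle_n\\
&\le\frac\Delta{\sqrt n}\|\ell_v\|_n+2\sqrt{\frac pn}\,M^{-s}C(\ell_v)+\frac{\|\xi\|_n}nI(v).
\end{align*}
As $\delta_nC(\ell_v)^2\le I(v)^2$, we conclude that
\[
\E Z(\xi)^2\lesssim\frac{M^d}n+\frac{p}{n\delta_nM^{2s}}+\frac p{n^2}=\delta_np^{\frac d{2d+2s}}+\delta_np^{\frac d{d+s}}+\frac p{n^2}\lesssim\delta_np^{\frac d{2d+2s}} .
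\]

\emph{Condition (C4).} Let $\mathcal G$ be the absolutely convex hull of the functions $\cos(k^Tx)$ and $\sin(k^Tx)$, $k\in\cK$. The maximal inequality for finitely many subgaussian variables gives $\mathcal R_n(\mathcal G)^2\lesssim(\log n)/n$. We have $\ell_v^\circ\in r\mathcal G$ with $r=\max\{1,2C(\ell_v)\}$. By Lemma \ref{norm}, with probability at least $1-1/n$,
\[
\int|\ell_v^\circ-m|^2d\PP_X\lesssim\|\ell_v^\circ-m\|_n^2+\delta_n\big(1+C(\ell_v)^2\big)\qquad\text{for all }v.
\]
Together with \eqref{trig} this is (C4), and Lemma \ref{gen} completes the proof. \hfill$\Box$

\end{document}
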